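# Cross-Entropy and Kullback-Leibler Distance between Probabilistic Context-Free Grammars and Ambiguous Automata of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is known for the cross-entropy of a probabilistic context-free grammar and an unambiguous probabilistic finite automaton. We replace unambiguity by a weaker condition: the accepting computations of a string occupy at most $k$ states at any one position. The case $k=1$ is unambiguity, and $k=2$ already permits exponential ambiguity. Take a proper, consistent grammar and a consistent automaton of this kind, with rational weights and total size $N$. We decide whether their Kullback-Leibler distance $D$ is finite and, if so, compute the cross-entropy with error at most $\delta D+2^{-j}$, in deterministic time $((N+j)/\delta)^{O(k)}$. The grammar may be ambiguous and its sentences exponentially long. For unambiguous grammars we obtain $D$ itself with the same error. Removing the term $\delta D$ is #P-hard for $k=2$, and under the exponential time hypothesis the exponent $O(k)$ is optimal.

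## 1 Introduction

A probabilistic context-free grammar (PCFG) is often replaced by a probabilistic finite automaton (PFA) when speed matters more than syntactic detail. The loss is measured by the Kullback-Leibler (KL) distance, which is the cross-entropy of the two models minus the entropy of the grammar.

Nederhof and Satta (2004; 2008) expressed the cross-entropy through expected transition frequencies in the intersection of the two models. Their derivation needs an unambiguous automaton, so that the logarithm of a string's probability is a sum over transitions. The frequencies depend on the solution of a nonlinear system, which Etessami et al. (2013) approximate in polynomial time for noncritical grammars and deterministic automata.

Many useful automata are ambiguous. Examples are a mixture of two $n$-gram models, and an $n$-gram model with a hidden topic that may change within a sentence. Less is known about these. The KL distance between two PFAs can be computed efficiently in the deterministic case (Carrasco, 1997) and the unambiguous case, but is PSPACE-hard in general (Cortes et al., 2008). Between two PCFGs it is uncomputable, as shown by de la Higuera et al. (2014), who raise the question of polynomial-time approximation. For the total variation distance there are approximation schemes for Markov chains and for mixtures (Feng et al., 2024; Fu, 2026; Bhattacharyya et al., 2026), which concern strings of a fixed length.

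This paper treats automata of bounded *trellis width*, by which we mean the largest number of states that the accepting computations of one string occupy at one position. Width 1 is unambiguity. Width at most $k$ covers automata with at most $k$ accepting computations per string, and also deterministic automata of any size extended with a $k$-valued hidden state.

For every proper, consistent PCFG and every consistent PFA of width at most $k$, we decide whether the KL distance $D$ is finite. If it is, we compute the cross-entropy with error at most $\delta D+2^{-j}$. The time is $((N+j)/\delta)^{O(k)}$, where $N$ is the size of the input with rational weights in binary. We know of no earlier polynomial-time guarantee for general PCFGs and ambiguous automata, even automata with two states. Direct sampling does not give one, since sentences can be exponentially long and rare sentences can dominate the expectation.

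The error scales with $D$, which may be far smaller than the cross-entropy. We can therefore select, from several automata of bounded width, one whose KL distance is within a factor $1+\delta$ of the best, up to $2^{-j}$. This holds even for ambiguous grammars, whose entropy we never compute. For ambiguous automata the result is an approximation and not a closed form, and our lower bounds show that this is unavoidable for an efficient method, under standard complexity assumptions.

The algorithm replaces the grammar by a small weighted corpus of compressed sentences. It repeatedly shrinks a distribution while preserving finitely many expectations, as in the recombination method of Litterer and Lyons (2012). To keep these expectations few, it rounds very unequal path probabilities coarsely; Feng et al. (2024) also work by coarsening likelihood ratios. The main new step is to bound the total effect of this rounding by what the automaton would gain from occasionally switching between computations. That gain is at most $D$, up to a negligible term.

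Section 2 fixes notation. Section 3 turns the grammar into a short sampling program, and Section 4 introduces switching and rounding. Section 5 identifies the expectations to be preserved, and Section 6 builds the corpus. The main theorem follows in Section 7 and the lower bounds in Section 8.

## 2 Preliminaries

Logarithms are natural, $\varepsilon$ is the empty string, $[\cdot]$ is the indicator of a condition, and $\mathbf 1$ is the all-ones vector. Inequalities between matrices are entrywise, and $X[S,S']$ is the submatrix of $X$ with rows $S$ and columns $S'$.

Throughout, $G$ is a PCFG with start symbol $A_0$ and positive rational rule probabilities. It is *proper*: the probabilities of the rules for each nonterminal sum to one. It is also *consistent*: the string probabilities $p_G(w)$ sum to one. We delete unreachable nonterminals, so that derivations from every nonterminal terminate with probability one.

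A PFA $M$ has a set $Q$ of $n$ states, initial and final weight vectors $\alpha,\omega$, and a matrix $M_a$ for each terminal $a$. All weights are nonnegative rationals. For $w=a_1\cdots a_m$ we put $M_w=M_{a_1}\cdots M_{a_m}$ and $p_M(w)=\alpha^\top M_w\omega$. We assume consistency, $\sum_w p_M(w)=1$. Paths use only positive weights, and $L(M)=\{w:p_M(w)>0\}$. The total bit size of $G$ and $M$ is $N$. The cross-entropy and the KL distance are

$$H(G\|M)=\sum_w p_G(w)\log\frac1{p_M(w)},\qquad D(G\|M)=\sum_w p_G(w)\log\frac{p_G(w)}{p_M(w)}.$$

They satisfy $0\le D(G\|M)\le H(G\|M)\le\infty$.

We normalize $M$ as follows. Delete the states that lie on no accepting path, and let $P=\sum_aM_a$. By consistency, $P^*=\sum_tP^t=(I-P)^{-1}$ is finite. With $z=P^*\omega>0$, replace $\alpha_i$, $M_a(i,l)$ and $\omega_i$ by $\alpha_iz_i$, $M_a(i,l)z_l/z_i$ and $\omega_i/z_i$. This preserves paths and $p_M$, and gives

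$$\alpha^\top\mathbf 1=1,\qquad P\mathbf 1+\omega=\mathbf 1,\qquad P^*\omega=\mathbf 1.$$

Let $\kappa$ be the largest row sum of $P^*$, and let $b\ge1$ be the least integer such that all positive weights are at least $2^{-b}$. Both $b$ and $\log\kappa$ are polynomial in $N$, and

$$2^{-b(|w|+2)}\le p_M(w)\le1\qquad(w\in L(M)).\tag{1}$$

The *live set* at a position of $w$ consists of the states occupied there by accepting paths for $w$. The *width* of $M$ is the largest size of a live set. We assume that it is at most $k$, where $k\le n$. This can be checked in time $N^{O(k)}$: it fails exactly when the $(k+1)$-fold product of $M$ has a useful state with distinct components.

For $S,S'\subseteq Q$ and a string $u$ of length $m$, let $S_i$ be the set of states occupied after $i$ symbols by paths labelled $u$ from $S$ to $S'$. Call $(S,u,S')$ *tight* if $S_0=S$, $S_m=S'$, and $1\le|S_i|\le k$ for all $i$. Splicing paths gives two facts.

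* If $u$ is a substring of $w\in L(M)$ with live sets $S,S'$ at its ends, then $(S,u,S')$ is tight, and its sets $S_i$ are the live sets of $w$ within $u$.
* The triple $(S,uu',S')$ is tight if and only if $(S,u,S'')$ and $(S'',u',S')$ are, where $S''$ is its set $S_{|u|}$. The two parts have the same intermediate sets as the whole.

Very small numbers are stored in floating point with binary exponents, as in Kiefer (2018). Consider a circuit of depth $t$ that adds and multiplies nonnegative rationals. Each level at most doubles the error in the logarithm of a value. Keeping $r+t+O(1)$ significant bits therefore gives every value within a factor $\exp(\pm2^{-r})$, with zeros exact. The time is polynomial in $r$ and the size of the circuit.

## 3 Expected length and sampling programs

We first limit the length of the derivations that matter. The martingale argument below follows Brázdil et al. (2015).

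**Lemma 1.** *Whether $G$ has finite expected sentence length is decidable in polynomial time. If it has, $G$ can be transformed in polynomial time, preserving $p_G$ and unambiguity, so that the following hold.*

* *All rules have the form $A\to BC$, $A\to a$ or $A\to\varepsilon$.*
* *The largest expected derivation length $\tau$ of a nonterminal is at most $2^{N^{O(1)}}$.*
* *For each $i\ge1$ there is an explicit $m(i)=O(\tau^2(i+\log\tau))$ such that the length $|d|$ of a random derivation satisfies*

$$\mathbb E\big((|d|+2)\,[\,|d|>m(i)\,]\big)\le2^{-i}.\tag{2}$$

*Proof.* The case $L(G)=\{\varepsilon\}$ is trivial. Otherwise erase all nonterminals that derive only $\varepsilon$, which does not change $p_G$. Let $\Delta_{AB}$ be the expected number of occurrences of $B$ produced by one rewriting of $A$, and $c_A$ the expected number of terminals. The vector of expected sentence lengths is $\ell=\sum_t\Delta^tc>0$.

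If $\ell_{A_0}$ is finite, then so is all of $\ell$, by reachability. The tails $\Delta^t\ell$ then tend to zero, so $\Delta$ has spectral radius below one. The converse is immediate. It thus suffices to test whether $I-\Delta$ has a nonnegative inverse.

Now obtain the stated rule forms by adding nonterminals with one rule each. This multiplies derivation lengths by $O(N)$. For the new matrix $\Delta$, the expected derivation lengths $\tau_A$ form the vector $(I-\Delta)^{-1}\mathbf 1$, which has polynomial bit size.

During a leftmost derivation, add the number of steps taken to the sum of $\tau_A$ over all pending nonterminals. This is a martingale with initial value at most $\tau$ and increments of absolute value at most $2\tau$. If $|d|>m$, its value after $m$ steps is at least $m$. Azuma's inequality gives $\Pr(|d|>m)\le\exp(-m/(32\tau^2))$ for $m\ge2\tau$. Summing this tail gives (2). ∎

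Derivation trees may still be exponentially deep, so we reorganize them. A *program* is a sequence of gates, each returning a random pair of strings and calling only earlier gates. Every call uses fresh randomness. There are four kinds of gate.

* A *constant* returns $(a,\varepsilon)$ or $(\varepsilon,\varepsilon)$.
* A *choice* calls one of two gates, with given rational probabilities, and returns its result.
* A *nesting* calls two gates and returns $(u,v)\circ(u',v')=(uu',v'v)$.
* A *closing* calls one gate and turns its result $(u,v)$ into $(uv,\varepsilon)$, or, in a second variant, into $(\varepsilon,uv)$.

The output is $uv$, where $(u,v)$ is the result of the last gate. With $s$ gates, a run makes fewer than $2^s$ calls and all its strings have length at most $2^s$.

The next construction decomposes trees by their Strahler number, as do Esparza et al. (2010).

**Lemma 2.** *Suppose that $G$ has finite expected sentence length. In time polynomial in $N+i$ one can construct a program $\Gamma$ whose outputs lie in $L(G)$ and whose output distribution satisfies*

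$$\sum_w|p_\Gamma(w)-p_G(w)|\,(|w|+2)\le2^{-i}.$$

*Proof.* Apply Lemma 1. Let $i'=i+\lceil\log_2(\tau+2)\rceil+3$ and $h=\lceil\log_2m(i')\rceil$.

A tree consisting of one rule has rank 0. A tree whose two subtrees have different ranks takes the larger rank, and one whose subtrees both have rank $t-1$ has rank $t$. A tree of rank $t$ uses at least $2^t$ rules. For $t\ge1$, its nodes of rank $t$ form a path from the root to a node with two children of rank $t-1$.

For the moment let gates denote finite measures on pairs, with nonnegative linear combinations in place of choices. Identify a string $w$ with $(w,\varepsilon)$, and let a bar move it to the second component. Let $F^0_A$ be the measure given by the rules $A\to a$ and $A\to\varepsilon$. For $t=1,\dots,h$ put $F^{<t}=\sum_{t'<t}F^{t'}$ and

$$K_{AC}=\sum_B\Big(p_G(A\to BC)\,F_B^{<t}+p_G(A\to CB)\,\overline{F_B^{<t}}\Big),$$

$$U_A=\sum_{B,C}p_G(A\to BC)\,F_B^{t-1}\circ F_C^{t-1}.$$

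Nesting is associative with unit $(\varepsilon,\varepsilon)$, so it defines a product of matrices of measures. Let $F^t$ be obtained by closing the entries of

$$(I+K)(I+K^2)(I+K^4)\cdots(I+K^{2^{h-1}})\,U=\sum_{l<2^h}K^lU.$$

With repeated squaring this takes polynomially many gates. By the description of ranks, $\sum_{t\le h}F^t_{A_0}$ counts every tree at most once, with its probability, and counts all trees with at most $m(i')$ rules. By (2), normalizing this measure gives a distribution within $2^{-i'}(1+2(\tau+2))\le2^{-i-1}$ of $p_G$, in the weighted norm of the lemma.

Delete terms of mass zero and normalize every gate. Linear combinations then become choices, with probabilities determined by the masses. The masses are the values of a circuit of additions and multiplications, so these probabilities can be approximated within $2^{-r}$ in time polynomial in $N+i+r$. Coupling the exact and approximate choices bounds the further error by $2\cdot2^{s-r}(2^s+2)$, where $s$ is the number of gates. Take $r=i+2s+3$. ∎

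## 4 Relaxed probabilities

We now allow a computation to switch between live states at a small weight. The device resembles the switching between experts of Herbster and Warmuth (1998).

Let $\theta=2^{-T}$, where $T$ is an integer with $6n\kappa\theta\le1$. Let $J_S$ be the $S\times S$ matrix with ones on the diagonal and $\theta$ elsewhere. For a tight triple $(S,u,S')$ with $u=a_1\cdots a_m$, define

$$X(S,u,S')=M_u[S,S']=\prod_{i=1}^mM_{a_i}[S_{i-1},S_i],$$

$$W(S,u,S')=\prod_{i=1}^mJ_{S_{i-1}}\,M_{a_i}[S_{i-1},S_i]\,J_{S_i}.$$

Both matrices factor when the triple is split, both are the identity for $u=\varepsilon$, and $X\le W$. For $u\ne\varepsilon$ we have $W=J_SYJ_{S'}$ with $Y\ge X$. Every entry of $W$ thus lies between $\theta^2$ times the sum of the entries of $Y$ and that sum itself. Hence

$$\min W\ge\theta^2\max W\ge\theta^2\max X\qquad(u\neq\varepsilon).\tag{3}$$

If $w\in L(M)$ has first and last live sets $S,S'$, then $p_M(w)=\alpha[S]^\top X(S,w,S')\,\omega[S']$. Its *relaxed probability* $p_\theta(w)$ is the same expression with $W$ in place of $X$. For a program or grammar $\Gamma$ with outputs in $L(M)$ and finite expected output length, write

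$$H_\Gamma=\mathbb E\log\frac1{p_M(w)},\qquad H^\theta_\Gamma=\mathbb E\log\frac1{p_\theta(w)},\qquad\Psi_\Gamma=H_\Gamma-H_\Gamma^\theta\ge0.$$

Thus $\Psi_\Gamma$ is the gain from switching.

**Lemma 3.** *We have $\sum_{w\in L(M)}p_\theta(w)\le1+6n\kappa\theta$. If $L(G)\subseteq L(M)$ and $G$ has finite expected sentence length, then*

$$\Psi_G\le D(G\|M)+6n\kappa\theta.$$

*Proof.* Put $E=3\theta\mathbf 1\mathbf 1^\top$. Since $n\theta\le1$, both $J_S$ and $J_S^2$, padded with zeros, are at most $I+E$. Grouping terms by the number of factors $E$ gives

$$\sum_wp_\theta(w)\le\sum_m\alpha^\top(I+E)\big(P(I+E)\big)^m\omega\le\sum_t\alpha^\top(P^*E)^tP^*\omega\le\sum_t(3n\kappa\theta)^t\le1+6n\kappa\theta.$$

By Jensen's inequality,

$$\Psi_G-D(G\|M)=\sum_wp_G(w)\log\frac{p_\theta(w)}{p_G(w)}\le\log\sum_wp_\theta(w)\le6n\kappa\theta.\qquad∎$$

The binary exponents of the entries of $X$ can differ by exponentially large amounts. We round these differences into a small set. For a finite set $\Lambda$ of nonnegative integers, a *$\Lambda$-matrix* is a matrix with at most $k$ rows and columns whose nonzero entries are given as $c\,2^{e-\lambda}$. Here $c\in[1,2)$ is rational, $\lambda\in\Lambda$, and the integer $e$ is common to all entries.

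Fix integers $s\ge1$ and $r\ge2$, put $\rho=2^{-r}$, and let $0<\gamma\le1/2$. We use

$$\Lambda=\{0,\dots,2T+2\}\cup\{2T+2+\lceil(1+\gamma)^t\rceil:\ t=0,1,\dots,\ (1+\gamma)^t\le b2^s+2\},$$

which has $O(T+(s+\log b)/\gamma)$ elements.

**Lemma 4.** *Let $(S,u,S')$ be tight with $|u|\le2^s$, and let $X',W'$ approximate its matrices $X,W$ within factors $\exp(\pm\rho)$. Then $W'$ is a $\Lambda$-matrix, and $X'$ can be rounded to a $\Lambda$-matrix $\hat X$ with*

$$\exp(-\rho)\,X_{il}\le\hat X_{il}\le\exp(\rho)\,X_{il}^{1-\gamma}W_{il}^{\gamma}.\tag{4}$$

*Proof.* For each matrix let $e$ be the largest binary exponent of an entry. Note that $\exp(2\rho)<2$. The claim about $W'$ follows from (3), and is trivial for $u=\varepsilon$.

Positive entries of $X$ lie in $[2^{-b2^s},1]$, so each nonzero entry $c\,2^{e-\lambda}$ of $X'$ has $\lambda\le b2^s+2$. Replace $\lambda$ by the largest $\hat\lambda\in\Lambda$ with $\hat\lambda\le\lambda$. Unchanged entries satisfy (4) because $X\le W$. If an entry changes, then $u\ne\varepsilon$, $\lambda>2T+2$, and $\lambda-\hat\lambda\le\gamma(\lambda-2T-2)$. By (3),

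$$W_{il}/X_{il}\ge\theta^2\max X/X_{il}\ge2^{\lambda-2T-2}.$$

The entry therefore grows by a factor of at most $(W_{il}/X_{il})^\gamma$. ∎

## 5 Linear statistics of substrings

A pair $(u,v)$ returned by a gate ends up in a string $z_0uz_1vz_2$. We call the endpoints of $u$ and $v$ the four *cuts*. This section describes the effect of $(u,v)$, in all contexts at once, by a short vector. We begin with the live sets.

**Lemma 5.** *There is a 0/1 vector $\beta(u,v)$ of dimension $(n+1)^{O(k)}$, computable in time $(n+1)^{O(k)}$ from the zero patterns of $M_u$ and $M_v$, with the following property. For all $z_0,z_1,z_2$ and every quadruple $\mathbf S$ of sets of states, the function*

$$(u,v)\mapsto[\text{the live sets of }z_0uz_1vz_2\text{ at the cuts are }\mathbf S]$$

*is linear in $\beta(u,v)$.*

*Proof.* View quadruples as subsets of $\{1,2,3,4\}\times Q$, and call one *small* if each component has at most $k$ states. For a quadruple $\mathbf U$, let $\mathrm{Live}_{\mathbf U}$ record the states visited at the cuts by those accepting paths that lie in $\mathbf U$ at all four cuts. Let $\mathrm{Live}$ be the unrestricted version, which is small.

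Fix a small $\mathbf U$. Let $F_i\subseteq U_i$ be the states reached at cut $i$ by initial paths that respect $\mathbf U$ so far, and define $B_i\subseteq U_i$ symmetrically from the end. Then $\mathrm{Live}_{\mathbf U}=(F_i\cap B_i)_i$. These eight sets are the unique solution of eight equations. Two specify $F_1$ and $B_4$. The others say that $F_{i+1}$ is the set of successors of $F_i$ in $U_{i+1}$, and $B_i$ the set of predecessors of $B_{i+1}$ in $U_i$, along the string between the two cuts.

The equations for $F_2,F_4,B_1,B_3$ involve only $u$ and $v$, and the other four involve only the context. Give $\beta$ one coordinate for each small $\mathbf U$ and each choice of eight subsets, indicating whether the former four equations hold. There are at most $(n+1)^{4k}2^{8k}$ coordinates. In a fixed context, every function of $\mathrm{Live}_{\mathbf U}$ is linear in them.

Put $g(\mathbf U)=[\mathrm{Live}_{\mathbf U}=\mathbf S]$. This depends on $\mathbf U$ only through $\mathbf U\cap\mathrm{Live}$. Its Möbius coefficient at $\mathbf V$ therefore vanishes unless $\mathbf V\subseteq\mathrm{Live}$, and in particular unless $\mathbf V$ is small. Möbius inversion gives

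$$[\mathrm{Live}=\mathbf S]=\sum_{\mathbf V\text{ small}}\ \sum_{\mathbf U\subseteq\mathbf V}(-1)^{|\mathbf V\setminus\mathbf U|}\,g(\mathbf U),$$

which is linear in $\beta(u,v)$. ∎

Combined with a basis construction in the style of Tzeng (1992), this decides inclusion.

**Lemma 6.** *Whether $L(G)\subseteq L(M)$ is decidable in time $N^{O(k)}$.*

*Proof.* Assume the rule forms of Lemma 1. Let $\chi_u$ be the function $(z,z')\mapsto[zuz'\notin L(M)]$. By Lemma 5 with $\mathbf S$ empty, $\chi_u$ depends linearly on $\beta(u,\varepsilon)$.

Maintain sets $Y_A$ of strings derived from $A$, initially empty, storing only their zero patterns. A rule for $A$ produces candidates: its right-hand side if that is $a$ or $\varepsilon$, and the members of $Y_BY_C$ if it is $BC$. Add a candidate whenever its vector $\beta(\cdot,\varepsilon)$ lies outside the span of the vectors of $Y_A$. This stops after $(n+1)^{O(k)}$ additions per nonterminal.

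For every $w$ derived from $A$, the function $\chi_w$ now lies in the span of $\{\chi_u:u\in Y_A\}$. This follows by induction on derivations, because $\chi_w=\sum c_u\chi_u$ and $\chi_{w'}=\sum c'_{u'}\chi_{u'}$ imply $\chi_{ww'}=\sum c_uc'_{u'}\chi_{uu'}$. Evaluating at $(\varepsilon,\varepsilon)$ shows that $L(G)\subseteq L(M)$ if and only if $Y_{A_0}\subseteq L(M)$. ∎

Once the live sets at the cuts are known, we must handle the logarithm of a product of small matrices.

**Lemma 7.** *Fix the dimensions of two $\Lambda$-matrices $L,R$. There is a rational vector $\varphi(L,R)$ of dimension $(k|\Lambda|r)^{O(k)}$, computable in time polynomial in that dimension and the bit sizes of $L,R,\Lambda$, with the following property. For all nonnegative real vectors $x,y$ and matrices $Z$ of matching dimensions, there is a vector $c$, independent of $L$ and $R$, such that*

$$\big|\log(x^\top LZRy)-c^\top\varphi(L,R)\big|\le9k\rho\qquad\text{whenever }x^\top LZRy>0.$$

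*Proof.* One coordinate of $\varphi$ holds the sum of the two common exponents $e$, so we may assume that both are zero. We may also assume $x,y\ne0$. Write the positive entries as $x_i=\tilde x_i2^{-\xi_i}$ and $L_{il}=\tilde L_{il}2^{-\lambda_{il}}$, with $\tilde x_i,\tilde L_{il}\in[1,2)$ and integers $\xi_i$.

Call column $l$ *active* if $(x^\top L)_l>0$. For such $l$, let $i(l)$ be the first index minimizing $\xi_i+\lambda_{il}$ among those with $x_iL_{il}>0$, and let $o_l$ be the minimum. The *signature* $\sigma$ lists the active columns with their pairs $(i(l),\lambda_{i(l)l})$. There are at most $(k|\Lambda|+1)^k$ signatures. Define the linear form

$$f_l(t)=\sum_{i:\,x_iL_{il}>0}\tilde L_{il}\,2^{-\min(r,\ \xi_i+\lambda_{il}-o_l)}\,t_i.$$

Then

$$1\le2^{o_l}(x^\top L)_l\le f_l(\tilde x)\le\min\big(4k,\ 2^{o_l}(x^\top L)_l+4k\rho\big).\tag{5}$$

We next show that few vectors $\xi$ need be considered. For every $L$, the signature and the forms depend on $\xi$ only through its index set and the numbers

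$$\xi_i+\lambda-\xi_{i'}-\lambda'\qquad(\lambda,\lambda'\in\Lambda),$$

clipped to $[-r,r]$. Link $i$ and $i'$ if one of their unclipped numbers lies in $[-r,r]$. If the resulting graph is disconnected, shift the coordinates of one component by unit steps, moving one of them towards a coordinate outside the component, until a new link appears. No step changes a clipped number, so we may assume that the graph is connected. Up to translation, $\xi$ is then determined by a spanning tree and one of at most $(2r+1)|\Lambda|^2$ differences per edge. We can thus enumerate a set of at most $2^k(k(2r+1)|\Lambda|^2)^k$ representatives that covers every $x$.

Treat $Ry$ symmetrically, obtaining a signature $\sigma'$, minima $o'_{l'}$ and forms $f'_{l'}$. For active $l,l'$ let $Z'_{ll'}=2^{-o_l-o'_{l'}}Z_{ll'}$. For fixed $x,Z,y$, this matrix depends on $(L,R)$ only through $(\sigma,\sigma')$. Its entries have a positive sum $\zeta$ whenever $x^\top LZRy>0$. By (5), $\log(x^\top LZRy)$ is within $8k\rho$ of $\log\zeta+\log g$, where

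$$g=\sum_{l,l'}\frac{Z'_{ll'}}{\zeta}\,f_l(\tilde x)\,f'_{l'}(\tilde y)\in[1,16k^2].$$

On this interval the Taylor polynomial of $\log$ at $16k^2$, of degree $q=O(k^2(r+\log k))$, has error at most $\rho$. For each pair of signatures, the logarithm is therefore within $9k\rho$ of a fixed linear combination of the products

$$\prod_lf_l(t)^{m_l}\prod_{l'}f'_{l'}(t')^{m'_{l'}},\qquad\sum_lm_l\le q,\quad\sum_{l'}m'_{l'}\le q,$$

evaluated at $(t,t')=(\tilde x,\tilde y)$.

Give $\varphi$ one coordinate for each pair of representatives, pair of signatures, pair of exponent vectors $(m,m')$, and monomial of degree at most $q$ in each of $t,t'$. If $L,R$ have these signatures under these representatives, the coordinate is the coefficient of that monomial in that product. Otherwise it is zero. The approximation just obtained is linear in these coordinates. There are at most $(q+1)^{4k}$ choices of exponent vectors and monomial, which gives the stated dimension. Expanding the products gives the time bound. ∎

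## 6 Reduction to a weighted corpus

We now replace the gates of a program, one at a time, by short explicit lists. From here on, $1/\delta$ and $j$ are positive integers.

**Lemma 8.** *Let $\Gamma$ be a program of bit size $|\Gamma|$ with outputs in $L(M)$. In time $((|\Gamma|+N+T+j)/\delta)^{O(k)}$ one can compute $H_\Gamma$ with error at most $\delta\Psi_\Gamma+2^{-j}$.*

*Proof.* Let $\Gamma$ have $s$ gates and put $\gamma=\delta/(2s)$. The precision $\rho=2^{-r}$ is chosen at the end.

*The algorithm.* Associate with a pair $(u,v)$ a vector $\Phi(u,v)$. Its first coordinate is 1. For every small quadruple $\mathbf S$ it contains the two blocks

$$\beta(u,v)\otimes\varphi\big(\hat X(S_1,u,S_2),\hat X(S_3,v,S_4)\big),\qquad\beta(u,v)\otimes\varphi\big(W'(S_1,u,S_2),W'(S_3,v,S_4)\big),$$

which are zero unless both triples are tight. The dimension of $\Phi$ is $d_\Phi=(nk|\Lambda|r)^{O(k)}$.

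Suppose that each gate before gate $i$ has been replaced by a distribution on a list of at most $d_\Phi$ pairs. The distribution $\mu$ of gate $i$ can then be written as a list of at most $d_\Phi^2+2d_\Phi$ entries. Entries are kept distinct even if they spell the same pair. By linear programming, find a basic solution $\mu'\ge0$, supported within the support of $\mu$, of

$$\sum\mu'(u,v)\,\Phi(u,v)=\sum\mu(u,v)\,\Phi(u,v).\tag{6}$$

It is a probability distribution with at most $d_\Phi$ entries. Round its weights down to multiples of $\rho/d_\Phi$, give the remaining mass to one of its entries, and replace gate $i$ by the result. Call the new program $\Gamma_i$, with $\Gamma_0=\Gamma$. Supports only shrink, so all outputs remain in $L(M)$.

Strings are never written out. Each is a constant or is stored as a concatenation of at most two strings from earlier lists. Zero patterns, tightness and middle sets are computed along these concatenations, using the splitting property of Section 2. The matrices $X,W$ are then values of circuits of additions and multiplications of depth $O(sn)$, so floating point supplies the approximations needed in Lemma 4. Each step takes time polynomial in $d_\Phi$, $|\Gamma|$ and $N$.

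*The error of one step.* Consider replacing $\mu$ by $\mu'$. Condition on all randomness of a run other than the results of the calls to gate $i$. This fixes the number $\nu\le2^s$ of such calls. The output is a concatenation, in a fixed order, of fixed strings and the $2\nu$ components of the results. Each component occurs once, and the first component of a result precedes the second.

Cut the output $w$ into these pieces. Then $p_M(w)$ is a product of their matrices $X$, taken between the live sets of $w$, with $\alpha$ and $\omega$ at the ends. Likewise $p_\theta(w)$ is a product of their matrices $W$. Define $\hat p$ and $p'$ from these two products by using $\hat X$ and $W'$, respectively, for the $2\nu$ variable pieces.

Put $\eta_0=2^{s+1}\rho$. Expand the products as sums over the states between pieces, and apply (4) and Hölder's inequality. This gives

$$\exp(-\eta_0)\,p_M\le\hat p\le\exp(\eta_0)\,p_M^{1-\gamma}p_\theta^{\gamma},\qquad|\log p'-\log p_\theta|\le\eta_0.$$

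Taking expectations over the whole run, with either $\mu$ or $\mu'$ at gate $i$, we obtain

$$(1-\gamma)\Psi-2\eta_0\le\mathbb E\log\frac{p'}{\hat p}\le\Psi+2\eta_0,\qquad\Big|\mathbb E\log\frac1{p'}-H^\theta\Big|\le\eta_0.\tag{7}$$

Return to the conditioning, and also fix the results of all calls but one, whose result is $(u,v)$. Given the live sets $\mathbf S$ at its four cuts, the live sets in the rest of $w$ do not depend on $(u,v)$. Hence

$$\hat p=x_{\mathbf S}^\top\,\hat X(S_1,u,S_2)\,Z_{\mathbf S}\,\hat X(S_3,v,S_4)\,y_{\mathbf S},$$

where $x_{\mathbf S},Z_{\mathbf S},y_{\mathbf S}$ are nonnegative and independent of $(u,v)$. Apply Lemma 7 for each $\mathbf S$ that occurs, multiply by the indicator in Lemma 5, and sum over $\mathbf S$. Exactly one indicator is nonzero, so $\log\hat p$ is within $9k\rho$ of a linear function of $\Phi(u,v)$.

By (6), changing this one call from $\mu$ to $\mu'$ changes $\mathbb E\log\hat p$ by at most $18k\rho$. Changing the calls one after another costs at most $18k2^s\rho$. The same argument applies to $p'$.

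Rounding the weights of $\mu'$ changes the output distribution by at most $2^s\rho$ in total variation. By (1) and $p_M\le p_\theta\le2$, this changes $H$ and $H^\theta$ by $O(b4^s\rho)$. Together with (7), we get, for some $\eta=O(kb4^s\rho)$,

$$|H^\theta_{\Gamma_i}-H^\theta_{\Gamma_{i-1}}|\le\eta,\qquad(1-\gamma)\Psi_{\Gamma_i}\le\Psi_{\Gamma_{i-1}}+\eta,\qquad(1-\gamma)\Psi_{\Gamma_{i-1}}\le\Psi_{\Gamma_i}+\eta.$$

*The total error.* We have $(1-\gamma)^s\ge1-\delta/2\ge1/(1+\delta)$. Iterating the last two inequalities gives $|\Psi_{\Gamma_s}-\Psi_\Gamma|\le\delta\Psi_\Gamma+2s\eta$, and therefore

$$|H_{\Gamma_s}-H_\Gamma|\le\delta\Psi_\Gamma+3s\eta.$$

Choose $r=j+O(s+\log(kb))$ so that $3s\eta\le2^{-j-1}$. The last gate of $\Gamma_s$ is an explicit weighted corpus, on which floating point gives $H_{\Gamma_s}$ within $2^{-j-1}$. With these parameters, $d_\Phi=((|\Gamma|+N+T+j)/\delta)^{O(k)}$. ∎

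## 7 Kullback-Leibler distance

**Theorem 1.** *Let $G$ be a proper, consistent PCFG and $M$ a consistent PFA of width at most $k$, with rational weights and total size $N$. In deterministic time $((N+j)/\delta)^{O(k)}$ one can either determine that $H(G\|M)=D(G\|M)=\infty$, or determine that both are finite and compute a rational $h$ with*

$$|h-H(G\|M)|\le\delta\,D(G\|M)+2^{-j}.$$

*Proof.* If $L(G)\subseteq L(M)$ and $G$ has finite expected sentence length, both quantities are finite by (1). Conversely, suppose that $D(G\|M)$ is finite. Then $L(G)\subseteq L(M)$. Since $P$ has spectral radius below one, $\sum_wp_M(w)\exp(c|w|)$ is finite for some $c>0$. Jensen's inequality gives, for every $m$,

$$c\sum_wp_G(w)\min(|w|,m)\le D(G\|M)+\log\sum_wp_M(w)\exp(c|w|).$$

So the expected length is finite. Lemmas 1 and 6 decide the two conditions.

Assume that they hold. On $L(M)$, both $\log(1/p_M(w))$ and $\log(p_\theta(w)/p_M(w))$ lie between 0 and $(b+1)(|w|+2)$. Lemma 2 thus gives a program $\Gamma$ of size polynomial in $N+j$ such that $H_\Gamma$ and $\Psi_\Gamma$ are within $2^{-j-3}$ of $H(G\|M)$ and $\Psi_G$. Apply Lemma 8 with $j+2$ in place of $j$. In time $((N+T+j)/\delta)^{O(k)}$ we obtain $h$ with

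$$|h-H(G\|M)|\le\delta\,\Psi_G+2^{-j-1}.\tag{8}$$

Take the least $T$ with $6n\kappa2^{-T}\le2^{-j-1}$, which is polynomial in $N+j$, and apply Lemma 3. ∎

**Corollary.** *Under the assumptions of Theorem 1, and when the distances concerned are finite, the following can be done in time $((N+j)/\delta)^{O(k)}$.*

1. *Compute $H(G\|M)$ within a factor $1\pm\delta$.*
2. *Given several PFAs $M_1,\dots,M_m$ of width at most $k$, all counted in $N$, select one whose KL distance from $G$ is at most $(1+\delta)\min_iD(G\|M_i)+2^{-j}$.*
3. *If $G$ is unambiguous, compute $D(G\|M)$ with error at most $\delta D(G\|M)+2^{-j}$.*

*Moreover, $H(G\|M)$ can be computed with error at most $2^{-j}$ in time $(N+j)^{O(1)}$ if $k=1$, and in time $(N+\tau+j)^{O(k)}$ in general, with $\tau$ as in Lemma 1.*

*Proof.* For the first claim, if $L(M)$ is a singleton then $H(G\|M)=0$. Otherwise $L(M)$ contains two strings of length at most $3n$: either $M$ is acyclic, or a simple cycle can be taken zero times or once. Then $p_M(w)\le1-2^{-b(3n+2)}$ for all $w$, so $H(G\|M)\ge2^{-b(3n+2)}$. Polynomially many bits therefore distinguish the two cases and absorb the additive error. Now use $D(G\|M)\le H(G\|M)$.

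For the second claim, select the automaton with the smallest estimate $h$. Cross-entropies and KL distances differ by the same constant, the entropy of $G$. The distance $D'$ of the selected automaton and the least distance $D^*$ thus satisfy $(1-\delta)D'\le(1+\delta)D^*+2^{1-j}$. Run this with $\delta/3$ and $j+2$.

For the third claim, the entropy of an unambiguous grammar is the sum, over nonterminals $A$, of the expected frequency of $A$ times the entropy of its rule distribution (Nederhof and Satta, 2004, Section 4). The frequencies form row $A_0$ of the rational matrix $(I-\Delta)^{-1}$. We compute this entropy to $j+1$ bits and subtract it from the estimate of Theorem 1, run with $j+1$.

For the last claims, use (8) with $\delta=1$. If $k=1$, then $p_\theta=p_M$ and $\Psi_G=0$. In general, choose $m=m(i)$ in (2) with $(b+1)2^{-i}\le2^{-j-2}$. Strings longer than $m$ contribute at most $2^{-j-2}$ to $\Psi_G$. For the others, Lemma 3 and (1) give

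$$\log\frac{p_\theta(w)}{p_M(w)}\le\frac{p_\theta(w)-p_M(w)}{p_M(w)}\le6n\kappa\,2^{b(m+2)-T}.$$

Taking $T=b(m+2)+j+2+\lceil\log_2(6n\kappa)\rceil$ gives $\Psi_G\le2^{-j-1}$. ∎

## 8 Lower bounds

Both the term $\delta D$ and the dependence on $k$ are needed. We use the #P-hardness of counting the solutions of a subset-sum instance. We also use the result of Chen et al. (2006) that, under the exponential time hypothesis (ETH), no algorithm decides whether a graph with $v$ vertices has a $k$-clique in time $f(k)v^{o(k)}$, for any computable $f$.

**Theorem 2.** *The following hold even for unambiguous, nonrecursive grammars with $L(G)\subseteq L(M)$.*

1. *Computing $H(G\|M)$ or $D(G\|M)$ with error at most 1 is #P-hard under Turing reductions, for a fixed PFA with two states.*
2. *Approximating $H(G\|M)$ within a factor 2 is NP-hard if the width is unrestricted. Under ETH it cannot be done for width at most $k$ in time $f(k)N^{o(k)}$, for any computable $f$.*

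*Proof.* Both constructions produce long strings by repeated doubling of nonterminals.

For the first claim, take positive integers $c_1,\dots,c_m$ and a target $t$, in binary, and let $K=2^{m+3}$. The grammar generates $x_1\#\cdots x_m\#1^{Kt}$, where each $x_i$ is independently $0^{Kc_i}$ or $\varepsilon$, with equal probabilities. Its entropy is $m\log2$, so it suffices to treat the cross-entropy.

The automaton has two states, each with initial and final weight $1/2$. The first has loops on $0,1,\#$ with probabilities $1/4,1/8,1/8$, and the second has loops with probabilities $1/8,1/4,1/8$. If $Y$ is the sum of the selected $c_i$, then

$$p_M(w)=\tfrac14\,8^{-|w|}\big(2^{KY}+2^{Kt}\big).$$

The expected length is known exactly. An estimate of the cross-entropy with error 1 therefore gives $\mathbb E\max(Y,t)$ with error at most $(1+\log2)/(K\log2)<2^{-m-1}$. This expectation is a multiple of $2^{-m}$, so it is determined exactly. Three such queries count the solutions of $Y=t$, because

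$$\max(Y,t+1)-2\max(Y,t)+\max(Y,t-1)=[Y=t].$$

For the second claim, take a graph with $v$ vertices, and let $2\le k\le v$. Let $K$ be the power of two in $[v^k,2v^k)$, and put $m=256K^2$. The grammar generates $K$ blocks, each of $k$ independent uniform vertices, followed by $\#^m$.

The automaton is an equal mixture of two components. One has a single state, which emits each symbol, or stops, with probability $1/(v+2)$. The other starts in a hub state. For each block it guesses a position $i<k$ and stores the vertex read there. It returns to the hub at the end of the block exactly if some later vertex of the block is equal or nonadjacent to the stored one. From the hub, $\#$ leads to a state with final weight $1/m$ and a $\#$-loop of probability $1-1/m$. After useless states are deleted, all other states of this component choose uniformly among their transitions, each of which then has probability at least $v^{-3}$. The mixture is consistent, accepts every string, and has width at most $k$. Also $N=v^{O(1)}$.

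If there is no $k$-clique, the second component accepts every generated string, and

$$H(G\|M)\le3(Kk+1)\log v+\log m+2<m/8.$$

If there is one, some block lists it with probability at least $1-(1-v^{-k})^K>1/2$. Only the first component accepts such a string, so $H(G\|M)\ge m/2$. An approximation within a factor 2 separates the two cases. ∎

In the first construction $D(G\|M)\le2^{N^{O(1)}}$. The running time in Theorem 1 therefore cannot be polynomial in $\log(1/\delta)$ for $k=2$, unless all functions in #P are computable in polynomial time.

## 9 Conclusions

Unambiguity of the automaton is not needed for approximating the cross-entropy in polynomial time. Bounded trellis width suffices, for every proper and consistent grammar, and the error can be made a small fraction of the KL distance plus an exponentially small term. The exponent is optimal up to a constant factor under ETH, although our constants are too large for direct practical use.

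For ambiguous grammars we compare KL distances but do not compute their values. We also use properness of the grammar, which the formula of Nederhof and Satta does not require.
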